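# The restricted isometry constant of Gaussian sensing matrices with arbitrary variances, and optimal nested acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to universal constant factors, the expected restricted isometry constant of a real matrix with independent centered Gaussian entries. The variances are arbitrary and may vanish, and the sparsity model is any family of supports in the coordinate basis. The constant is equivalent to the sum of two elementary quantities: the expected cumulative coherence and the expected largest energy of one row on one support. No logarithmic factor is lost. The proof rests on a new Gaussian comparison that uses Brownian motions.

We apply the result to matrices with prescribed zeros, at a fixed isometry level. For any zero pattern, a convex program gives the number of measurements needed by the best Gaussian design up to a constant factor, and no other matrix saves more than a logarithmic factor. For nested patterns, with isometry required on differences of model signals, one Gaussian design is optimal up to a constant factor among all matrices, for every model.

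## 1 Introduction

Compressive sampling (CS) reconstructs a sparse signal from few linear measurements. Greedy procedures such as CoSaMP [2] and its model-based version [3] are analyzed through the restricted isometry property (RIP) [4]. The RIP is well understood when the entries of the sensing matrix are independent Gaussians of equal variance [5]. In that case every measurement involves every coefficient with the same strength.

Many acquisition systems are different. A sensor may reach only part of a field, and an early measurement cannot involve coefficients that arrive later. In their work on Hierarchical CoSaMP, Colonnese et al. [1, Section 4.2] suggest tying subsets of the measurements to nested subsets of the coefficients. They leave the RIP of such matrices open.

Behind their question is a general one. If the entries have unequal variances, some of them zero, which supports are measured isometrically, and how should the variances be chosen? Existing RIP bounds treat particular patterns, lose logarithmic factors, or depend on the largest variance only [6–9].

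Here we answer the question for independent centered Gaussian entries and sparsity in the coordinate basis. For every array of variances and every family of supports, we prove

$$\mathbb E\,\delta(\Phi)\;\asymp\;\mathbb E\,\mathrm{coh}(\Phi)+\mathbb E\,\mathrm{row}(\Phi).\tag{1}$$

In (1), $\delta$ is the restricted isometry constant, $\mathrm{coh}$ is the cumulative coherence in the Euclidean norm, and $\mathrm{row}$ is the largest energy of a row on an admissible support. The implied constants are universal. Thus the worst eigenvalue deviation over a possibly exponential number of submatrices is governed by single columns of the Gram matrix and single rows of $\Phi$.

To our knowledge, (1) is new even when all supports are allowed. It is then the covariance counterpart of the theorem of Latała, van Handel and Youssef on the spectral norm [12]. Our main lemma also extends their spectral norm theorem to maxima over families of submatrices, with a short proof.

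Section 2 collects background, and Section 3 defines the quantities involved. Section 4 proves (1) and discusses related works. Section 5 treats general and nested zero patterns, and Section 6 concludes. The two lemmas are proved in the appendices.

## 2 Compressive sampling basics

Let $\alpha\in\mathbb R^N$ be the coefficient vector of a signal, observed as $\Phi\alpha+\mathbf n$, where $\Phi$ is $M\times N$ and $\mathbf n$ is noise. All assumptions concern the matrix acting on $\alpha$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$.

A *sparsity model* $\mathcal M$ is a family of subsets of $[N]=\{1,\dots,N\}$ that contains the singletons and is closed under taking subsets. Ordinary, block, tree and layered sparsity are examples. The model $\mathcal M^k$ consists of the unions of $k$ members of $\mathcal M$.

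For a symmetric matrix $B$, put

$$\|B\|_{\mathcal M}=\max_{S\in\mathcal M}\|B_{S,S}\|.$$

The RIP constant of a matrix $A$ on $\mathcal M$ is $\|A^{T}A-I\|_{\mathcal M}$. Differences of model signals are supported in $\mathcal M^2$. Suppose that the maximal supports have a common size and that the RIP constant on $\mathcal M^4$ is at most $0.1$. Then the $k$-th iterate of model-based CoSaMP has error at most $2^{-k}\|\alpha\|+15\|\mathbf n\|$ for every $\alpha$ supported in $\mathcal M$ [3, Theorem 4].ᵃ

We use the following standard facts [19–21].

**(F1)** *Sudakov–Fernique inequality.* If centered Gaussian processes satisfy $\mathbb E(Z_s-Z_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup Z\le\mathbb E\sup Y$.

**(F2)** An $L$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $L^2$. It exceeds $\mathbb Ef+L\sqrt{2u}$ with probability at most $e^{-u}$. If $f$ is a seminorm, its Lipschitz constant is at most $\sqrt{\pi/2}\,\mathbb Ef$, so $\mathbb Ef^2\le3(\mathbb Ef)^2$.

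**(F3)** *Lévy's inequality.* For independent symmetric random vectors $Z_i$ and a seminorm $f$, we have $\mathbb E\max_if(Z_i)\le2\,\mathbb Ef(\sum_iZ_i)$.

**(F4)** Let $U_j\ge0$ be arbitrary random variables, and let $U_j'$ be independent with the same marginal laws. Then $\mathbb E\max U_j\le2\,\mathbb E\max U'_j$. Indeed, with $s=\sum_j\mathbb P(U_j>t)$,

$$\mathbb P(\max U_j'>t)\ge1-e^{-s}\ge\tfrac12\min(1,s)\ge\tfrac12\mathbb P(\max U_j>t).$$

**(F5)** For a standard Brownian motion $W$ and $\tau>0$, the variable $\sup_{t\ge0}(W(t)-\tau t)$ is exponential with mean $1/(2\tau)$.

## 3 CS with a matrix of unequal variances

Let $\Phi$ have independent entries $\Phi_{ij}\sim\mathcal N(0,p_{ij})$, where $p_{ij}\ge0$. Put

$$p_*=\max_{i,j}p_{ij},\qquad\Delta=\Phi^T\Phi-\mathbb E\,\Phi^T\Phi,\qquad\delta(\Phi)=\|\Delta\|_{\mathcal M}.$$

We call $\Phi$ *normalized* if $\sum_ip_{ij}=1$ for every $j$. In that case $\delta(\Phi)$ is its RIP constant. The main theorem does not require normalization.

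The two quantities on the right of (1) are

$$\mathrm{coh}(\Phi)=\max_{j\in S\in\mathcal M}\Big(\sum_{l\in S}\Delta_{jl}^2\Big)^{1/2},\qquad\mathrm{row}(\Phi)=\max_{i,\;S\in\mathcal M}\sum_{j\in S}\Phi_{ij}^2 .$$

For $l\ne j$, the entry $\Delta_{jl}$ is the inner product of columns $j$ and $l$. For ordinary sparsity, both quantities are computed by sorting.

We also express the answer directly in terms of the variances. Let $g\in\mathbb R^M$ and $h\in\mathbb R^N$ be standard Gaussian vectors, independent of each other and of $\Phi$. Primes denote independent copies. The *load* placed by a support $S$ on row $i$, and the largest load, are

$$w_i(S,h)=\sum_{j\in S}p_{ij}h_j^2,\qquad w^*(h)=\max_{i,\;S\in\mathcal M}w_i(S,h).$$

A column meets the loads of all the rows that it uses. Accordingly, let

$$V(g,h)=\max_{j\in S\in\mathcal M}\Big(\sum_ip_{ij}\,g_i^2\,w_i(S,h)\Big)^{1/2},$$

and define

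$$\kappa^2=\mathbb E\,w^*(h),\qquad\mu=\mathbb E\,V(g,h).$$

Replacing $\mathcal M$ by $\mathcal M^k$ multiplies $\kappa^2$ by at most $k$. The function $V$ is a seminorm in each argument, so two applications of (F2) give

$$\mathbb EV^2\le9\mu^2.\tag{2}$$

Finally, for $x\in\mathbb R^N$ and $y\in\mathbb R^M$, the standard deviations of $(\Phi x)_i$ and $(\Phi^Ty)_j$ are

$$\zeta_i(x)=\Big(\sum_jp_{ij}x_j^2\Big)^{1/2},\qquad\eta_j(y)=\Big(\sum_ip_{ij}y_i^2\Big)^{1/2}.$$

Call a pair $(x,S)$ *admissible* if $\|x\|\le1$ and $\operatorname{supp}x\subseteq S\in\mathcal M$. For such a pair,

$$\sum_ig_i^2\zeta_i(x)^2w_i(S,h)=\sum_{j\in S}x_j^2\sum_ip_{ij}g_i^2w_i(S,h)\le V(g,h)^2.\tag{3}$$

## 4 The restricted isometry constant

We prove that, for all variances and all models,

$$\mathbb E\,\delta(\Phi)\asymp\mu+\kappa^2\asymp\mathbb E\,\mathrm{coh}(\Phi)+\mathbb E\,\mathrm{row}(\Phi).$$

When the variances are equal, Chevet's inequality [19] replaces the $MN$ Gaussian entries by one variable for each row and one for each column. For unequal variances, we keep one Gaussian variable for each row and give each column a Brownian motion.

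### 4.1 Matching upper and lower bounds

The theorem is given in two parts, one for each direction.

**Theorem 4.1 (Part I: upper bound).** *For every matrix $\Phi$ with independent centered Gaussian entries and every sparsity model,*

$$\mathbb E\,\delta(\Phi)\le224\,(\mu+\kappa^2).$$

The proof applies the following lemma three times.

**Lemma 4.1.** *Let $\mathcal T$ be a nonempty bounded set of triples $(x,y,S)$ with $x\in\mathbb R^N$, $y\in\mathbb R^M$, $\|x\|\le1$ and $\operatorname{supp}x\subseteq S\subseteq[N]$. Then*

$$\mathbb E\sup_{\mathcal T}\langle y,\Phi x\rangle\le\sqrt2\;\mathbb E\sup_{\mathcal T}\sum_ig_iy_i\zeta_i(x)+8\Big(\mathbb E\sup_{\mathcal T}\sum_iy_i^2w_i(S,h)\Big)^{1/2}.\tag{4}$$

Lemma 4.1 is proved in Appendix 1.

*Proof of Theorem 4.1, Part I.* All suprema in this proof run over admissible pairs. The matrices $(\Phi\pm\Phi')/\sqrt2$ are independent copies of $\Phi$. Hence

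$$\Delta-\Delta'\ \text{ has the same law as }\ \Phi^T\Phi'+\Phi'^T\Phi.\tag{5}$$

By Jensen's inequality,

$$\mathbb E\delta\le\mathbb E\|\Delta-\Delta'\|_{\mathcal M}=2\,\mathbb E\sup|\langle\Phi'x,\Phi x\rangle|.$$

*First application.* Condition on $\Phi'$ and apply (4) to the triples $(x,\pm\Phi'x,S)$. Averaging over $\Phi'$ and using Jensen's inequality gives

$$\mathbb E\delta\le2\sqrt2\,E_1+16\,E_2,\tag{6}$$

where

$$E_1=\mathbb E\sup\Big|\sum_ig_i\zeta_i(x)(\Phi'x)_i\Big|,\qquad E_2^2=\mathbb E\sup\sum_iw_i(S,h)(\Phi'x)_i^2 .$$

*Second application.* Condition on $g$ and apply (4) to $\Phi'$, with $y=\pm(g_i\zeta_i(x))_i$. By (3) and (2),

$$E_1\le\sqrt2\;\mathbb E\sup\Big|\sum_ig_ig_i'\zeta_i(x)^2\Big|+8(\mathbb EV^2)^{1/2}\le\sqrt2\;\mathbb E\max_j\Big|\sum_ip_{ij}g_ig'_i\Big|+24\mu .$$

Given $g$, the $j$-th term of the maximum has the law of $|h_j|(\sum_ip_{ij}^2g_i^2)^{1/2}$. The latter variables are conditionally independent. Each is at most $V(g,h)$, as the choice $S=\{j\}$ shows. By (F4), the expected maximum is at most $2\mu$. Therefore

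$$E_1\le27\mu.\tag{7}$$

*Third application.* Condition on $h$ and put

$$f_h(\Phi')=\sup\Big(\sum_iw_i(S,h)(\Phi'x)_i^2\Big)^{1/2}.$$

This is the supremum of $\langle y,\Phi'x\rangle$ over admissible pairs and vectors $y_i=z_i\sqrt{w_i(S,h)}$ with $\|z\|\le1$. For these triples, the Cauchy–Schwarz inequality and (3) give $\sum_ig_iy_i\zeta_i(x)\le V(g,h)$. Also $\sum_iy_i^2w_i(S,h')\le w^*(h)\,w^*(h')$. Thus (4) yields

$$\mathbb E_{\Phi'}f_h(\Phi')\le\sqrt2\;\mathbb E_gV(g,h)+8\kappa\sqrt{w^*(h)} .$$

Since $f_h$ is a seminorm, we may apply (F2) and then take the $L^2$ norm in $h$. With (2), this gives

$$E_2\le\sqrt3\,\big(3\sqrt2\,\mu+8\kappa^2\big)\le8\mu+14\kappa^2.\tag{8}$$

Inserting (7) and (8) in (6) proves the claim. ∎

**Theorem 4.1 (Part II: lower bound).** *Under the same assumptions,*

$$\mu+\kappa^2\le36\,\big(\mathbb E\,\mathrm{coh}(\Phi)+\mathbb E\,\mathrm{row}(\Phi)\big)\le252\;\mathbb E\,\delta(\Phi).$$

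The term $\mu$ is handled by the next lemma, which is proved in Appendix 2.

**Lemma 4.2.** *We have $\mu\le36\,\mathbb E\,\mathrm{coh}(\Phi)$.*

*Proof of Theorem 4.1, Part II.* The variables $\max_Sw_i(S,h)$, indexed by $i$, have the same marginal laws as the independent variables $\max_S\sum_{j\in S}\Phi_{ij}^2$. By (F4),

$$\kappa^2\le2\,\mathbb E\,\mathrm{row}(\Phi).\tag{9}$$

Together with Lemma 4.2, this proves the first inequality.

A row of $\Delta_{S,S}$ has length at most $\|\Delta_{S,S}\|$, so $\mathrm{coh}(\Phi)\le\delta(\Phi)$. It remains to show that

$$\mathbb E\,\mathrm{row}(\Phi)\le6\,\mathbb E\delta.\tag{10}$$

Let $\varphi_i^T$ be the $i$-th row of $\Phi$, and put $Z_i=\varphi_i\varphi_i^T-\varphi_i'\varphi_i'^T$. These matrices are independent and symmetrically distributed, and their sum is $\Delta-\Delta'$. By (F3), $\mathbb E\max_i\|Z_i\|_{\mathcal M}\le4\,\mathbb E\delta$.

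As a function of $\Phi$, choose a row $i$ and an admissible $(x,S)$ with $\langle\varphi_i,x\rangle^2=\mathrm{row}(\Phi)$. Then

$$\mathrm{row}(\Phi)\le\|Z_i\|_{\mathcal M}+\langle\varphi'_i,x\rangle^2,$$

and the last term has mean at most $p_*$. Finally, conditioning on one entry of variance $p_*$ gives $\mathbb E\delta\ge p_*\mathbb E|h_1^2-1|\ge p_*/2$. This proves (10). ∎

### 4.2 Consequences

For normalized matrices, the expected RIP constant is small if and only if the expected largest load is small.

**Corollary 4.1.** *If $\Phi$ is normalized, then*

$$\kappa^2/12\le\mathbb E\,\delta(\Phi)\le C(\kappa+\kappa^2).$$

*Moreover, for $u>0$, with probability at least $1-e^{-u}$ we have $\delta(\Phi)\le2s+s^2$, where $s=C\kappa+\sqrt{2p_*u}$.*

*Proof.* The lower bound is (9) combined with (10). For the upper bound, note that $V^2\le w^*(h)\max_j\sum_ip_{ij}g_i^2$. By independence and (F4),

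$$\mu^2\le2\kappa^2\,\mathbb E\max_j\sum_i\Phi_{ij}^2\le2\kappa^2(1+\mathbb E\delta).$$

Part I then gives $\mathbb E\delta\le C(\kappa+\kappa\sqrt{\mathbb E\delta}+\kappa^2)$. The middle term can be absorbed by the arithmetic–geometric mean inequality.

For the tail, let $f$ be the supremum of $\big|\|\Phi x\|-1\big|$ over unit vectors supported in $\mathcal M$. Then $f\le\min(\delta,\sqrt\delta)$, so $\mathbb Ef\le C\kappa$. Also $\delta\le2f+f^2$, and $f$ is $\sqrt{p_*}$-Lipschitz in the standardized entries. Apply (F2). ∎

The next statement covers random masks with any dependence, as well as independent Bernoulli–Gaussian, Laplace or finite-variance Student entries.

**Corollary 4.2.** *Let the $p_{ij}$ be random, with any joint law and finite means. Suppose that, given $p$, the entries of $\Phi$ are independent $\mathcal N(0,p_{ij})$. Then (1) holds, with $\Delta$ centered by the unconditional mean.*

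*Proof.* The matrix $D=\mathbb E[\Delta\mid p]$ is diagonal. Replacing $\Delta$ by $\Delta-D$ changes each of $\delta$ and $\mathrm{coh}$ by at most $\max_j|D_{jj}|$. By Jensen's inequality, this maximum has mean at most $\mathbb E\,\mathrm{coh}(\Phi)\le\mathbb E\delta$. Apply Theorem 4.1 conditionally on $p$ and average. ∎

**Corollary 4.3.** *Let $\Phi$ have independent centered Gaussian entries, and let $\mathcal R$ and $\mathcal M$ be sparsity models on its rows and columns. Then*

$$\mathbb E\max_{R\in\mathcal R,\,S\in\mathcal M}\|\Phi_{R,S}\|\asymp\mathbb E\max_{R\in\mathcal R,\,j}\|\Phi_{R,j}\|+\mathbb E\max_{i,\,S\in\mathcal M}\|\Phi_{i,S}\|.$$

*Proof.* The lower bound is immediate. For the upper bound, apply (4) to admissible $(x,S)$ and unit vectors $y$ supported in $\mathcal R$. The first supremum in (4) is at most $\max_{R,j}(\sum_{i\in R}p_{ij}g_i^2)^{1/2}$. By (F4), its mean is at most $2\,\mathbb E\max_{R,j}\|\Phi_{R,j}\|$. The second term of (4) is at most $8\kappa$. By (9) and (F2), $\kappa\le\sqrt6\,\mathbb E\max_{i,S}\|\Phi_{i,S}\|$. ∎

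### 4.3 Related works

For $p_{ij}=1/M$, the quantity $M\kappa^2$ is comparable to the squared Gaussian width of the model, and Corollary 4.1 reduces to the classical bound [5].

Block diagonal matrices are treated in [6,7] through the chaos inequality of [8]. Those results allow general sparsity bases, which ours do not, but they lose several logarithmic factors. Plan and Vershynin [9] treat independent normalized subgaussian columns acting on arbitrary sets. They use one subgaussian constant for all columns, which here corresponds to replacing every $p_{ij}$ by $p_*$ in the load.

The closest results concern the norm of a single matrix. Bandeira and van Handel [10] bounded it by a moment method. Latała, van Handel and Youssef [12] then proved Corollary 4.3 in the case where both models contain all subsets. The conditioning step in Corollary 4.2 also follows [12]. Latała and Strzelecka [13] obtained the analogue for $\ell_p\to\ell_q$ norms with $p\le2\le q$.

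Upper bounds for the unrestricted norm $\mathbb E\|\Delta\|$ appear in [14,15]. They have much better leading constants than ours. They contain terms that grow with the logarithm of the dimension, and they are sharp only for certain variance arrays.

Our starting point is due to van Handel [11]. In the symmetric setting, he compared $\langle y,\Phi x\rangle$ with a process of the form

$$\sum_ig_iy_i\zeta_i(x)+\sum_jh_jx_j\eta_j(y).$$

That comparison leaves a remainder, which he could discard when the matrix of variances is positive semidefinite. The new step in Lemma 4.1 replaces $h_jx_j\eta_j$ by $\eta_j^2W_j(x_j|x_j|/\eta_j^2)$, where $W_j$ is a Brownian motion. The variance is unchanged, and the increments become large enough to leave no remainder.

The row energy argument in Theorem 5.1(c) below follows the lower bounds for sparse RIP matrices; see [16] and the work of Chandar cited there. Triangular Gaussian matrices with unequal variances were used for analog coding in [17]. An online form of the RIP was proposed in [18] for decoding tree codes. Corollary 5.1 is in that spirit, but uses its own normalization.

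## 5 Design of the sensing matrix

Suppose that sensor $i$ has access to a set $\Gamma_i\subseteq[N]$ of coefficients, and that these sets cover $[N]$. An *$r$-fold matrix* has $r$ rows for each sensor $i$, all vanishing outside $\Gamma_i$. We ask how large $r$ must be.

An *allocation* is an array $q_{ij}\ge0$ with $q_{ij}=0$ for $j\notin\Gamma_i$ and $\sum_iq_{ij}=1$. Its *Gaussian design* is the $r$-fold matrix whose entries are independent $\mathcal N(0,q_{ij}/r)$ in the rows of sensor $i$.

### 5.1 Arbitrary zero patterns

Consider the two convex programs over allocations

$$\Lambda=\min_q\;\mathbb E\max_{i,\;S\in\mathcal M}\sum_{j\in S}q_{ij}h_j^2,\qquad\lambda=\min_q\;\max_{i,\;S\in\mathcal M}\sum_{j\in S}q_{ij}.$$

The second is a linear program. We say that the problem has *block length $b$* if $[N]$ can be partitioned into blocks of size at least $b$ so that every $\Gamma_i$ and every maximal support is a union of blocks. Every problem has block length 1.

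**Theorem 5.1.** *Fix a pattern, a model $\mathcal M$ and $0<\varepsilon\le1/2$.*

*(a) If $r\ge C\varepsilon^{-2}\Lambda$, some Gaussian design has $\mathbb E\delta\le\varepsilon$.*

*(b) Every normalized $r$-fold matrix with independent centered Gaussian entries and $\mathbb E\delta\le\varepsilon$ has $r\ge\Lambda/(12\varepsilon)$.*

*(c) Every real $r$-fold matrix with RIP constant at most $1/2$ on $\mathcal M$ has $r\ge\lambda/3$.*

*(d) For block length $b$, we have $\lambda\le\Lambda\le C\lambda\,(1+b^{-1}\log N)$.*

*Proof.* The Gaussian design of an optimal allocation has $\kappa^2=\Lambda/r$, so (a) follows from Corollary 4.1.

For (b), sum the variances over the $r$ rows of each sensor. The result is an allocation, and it shows that $\Lambda\le r\kappa^2\le12r\varepsilon$.

For (c), let $A^{(i)}$ be the block of rows of sensor $i$. Let $q_{ij}$ be the fraction of the energy of column $j$ that lies in this block. Every column has energy at least $1/2$. For $S\in\mathcal M$, the submatrix $A_S^{(i)}$ has rank at most $r$ and squared norm at most $3/2$. Hence $\sum_{j\in S}q_{ij}\le2\|A^{(i)}_S\|_F^2\le3r$.

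In (d), the first inequality is Jensen's. For the second, take an optimal allocation for $\lambda$ and average it within each block. This preserves its sums over maximal supports, so

$$\sum_{j\in S}q_{ij}h_j^2\le\lambda\max_{\text{blocks }J}\frac1{|J|}\sum_{j\in J}h_j^2 .$$

By (F2) and a union bound, the maximum has mean at most $C(1+b^{-1}\log N)$. ∎

If $b\ge\log N$, the least $r$ over all matrices is therefore of order $\lceil\lambda\rceil$ at any fixed level $\varepsilon$, for every pattern.

For $b=1$, the logarithm can occur on either side. If $\Gamma_i=\{i\}$, the identity works with $r=1$, whereas $\Lambda\asymp\log(2N)$. If there is one sensor and the model is $K$-sparsity with $2\le K\le\sqrt N$, then $\lambda=K$, whereas every matrix needs $r\ge cK\log N$ by Theorem 5.2(b) below.

### 5.2 Nested zero patterns

We now turn to the question of [1]. Let $[N]=\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ be a finite chain, with repetitions allowed. Coefficient $j$ is then seen by sensors $1,\dots,d_j$ for some $d_j\ge1$. Put

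$$J_d=\{j:d_j\le d\},\qquad Q_d=\max_{S\in\mathcal M}\sum_{j\in S\cap J_d}h_j^2,\qquad\rho=\max_{d\ge1}\frac{\mathbb EQ_d}{d}.$$

Consider the allocation

$$q_{ij}=\frac{2i}{d_j(d_j+1)}\quad\text{for }i\le d_j.\tag{11}$$

It does not depend on the model.

**Theorem 5.2.** *For every nested pattern, every model $\mathcal M$ and $0<\varepsilon\le1/2$, the following hold.*

*(a) The Gaussian design of (11) has $\kappa^2\le48\rho/r$. Its expected RIP constant on $\mathcal M^4$ is thus at most $\varepsilon$ when $r\ge C\varepsilon^{-2}\rho$.*

*(b) Every real $r$-fold matrix with RIP constant at most $1/2$ on $\mathcal M^2$ has $r\ge\rho/50$.*

*Proof.* (a) Let $Q^*=\sup_dQ_d/d$. We use the identity

$$\frac1{k(k+1)}=\sum_{d\ge k}\frac2{d(d+1)(d+2)}.$$

For every sensor $i$ and every $S\in\mathcal M$, it gives

$$\sum_{j\in S}q_{ij}h_j^2\le4i\sum_{d\ge i}\frac{Q_d}{d(d+1)(d+2)}\le\frac{4i}{i+1}Q^*\le4Q^*.$$

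Let $d_0=\min_jd_j$. Since $\mathcal M$ contains the singletons, $\rho\ge1/d_0$. Put $X_d=\sqrt{Q_d}-\mathbb E\sqrt{Q_d}$. Then $Q_d\le2\rho d+2X_d^2$, and $\mathbb EX_d^2\le1$ by (F2). We have $Q_d=0$ for $d<d_0$. Rounding each $d\ge d_0$ up to the form $2^kd_0$ gives

$$\mathbb EQ^*\le4\rho+4\sum_{k\ge0}\frac{\mathbb EX_{2^kd_0}^2}{2^kd_0}\le12\rho .$$

Hence $\kappa^2\le48\rho/r$, and Corollary 4.1 applies.

(b) Fix $d$ and put $m=rd$. The columns in $J_d$ occupy at most $m$ rows. Let $\Sigma$ be the set of vectors of norm at most 1 whose support belongs to $\mathcal M$ and lies in $J_d$. Take a maximal $1/2$-separated subset of $\Sigma$. Its image under the matrix is $1/\sqrt8$-separated and lies in a ball of radius $\sqrt{3/2}$. By a volume comparison, it has at most $8^m$ points.

Every $x\in\Sigma$ is within distance $1/2$ of one of these points. The difference splits into two disjointly supported multiples of vectors of $\Sigma$, whose norms sum to at most $1/\sqrt2$. Since $\sqrt{Q_d}=\sup_{x\in\Sigma}\langle h,x\rangle$, we obtain

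$$\mathbb E\sqrt{Q_d}\le\sqrt{2m\ln8}+\frac1{\sqrt2}\,\mathbb E\sqrt{Q_d}.$$

Thus $\mathbb E\sqrt{Q_d}\le7\sqrt m$, and (F2) gives $\mathbb EQ_d\le50rd$. ∎

The variances (11) are the product of a row factor and a column factor. Both factors can be applied after acquisition, so the same measurements serve every stage of a progressive reconstruction.

Let layers $\alpha_1,\alpha_2,\ldots\in\mathbb R^n$ arrive in order. After layer $v$, acquire $\sum_{u\le v}G_{vu}\alpha_u$, where the $G_{vu}$ are independent $r\times n$ standard Gaussian matrices. At stage $t$, let $\Phi^{(t)}$ be the block lower triangular matrix with blocks

$$\Phi^{(t)}_{vu}=\sqrt{\frac{2i}{r\,d(d+1)}}\;G_{vu},\qquad i=t-v+1,\quad d=t-u+1,\quad u\le v\le t.$$

For an integer $1\le K\le n$, let $\mathcal M_t$ consist of the supports that have at most $Kd$ elements in the last $d$ layers, for every $d\le t$. Sufficiently old layers may be full.

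**Corollary 5.1.** *Let $0<\varepsilon,\beta\le1/2$ and $T\ge1$. Suppose that*

$$r\ge C\varepsilon^{-2}\big(K\log(en/K)+\log(T/\beta)\big).$$

*Then, with probability at least $1-\beta$, every $\Phi^{(t)}$ with $t\le T$ has RIP constant at most $\varepsilon$ on $\mathcal M_t^4$.*

*Proof.* The matrix $\Phi^{(t)}$ is the Gaussian design of (11), and $p_*\le1/r$. The sum of the $k$ largest among $m$ independent squared standard Gaussians has mean of order $k\log(em/k)$. Hence $\rho\le CK\log(en/K)$. Combine Theorem 5.2(a) with the tail bound of Corollary 4.1 and a union bound over $t$. ∎

The term $K\log(en/K)$ is necessary by Theorem 5.2(b). A block diagonal matrix would need $r\ge n$ once $T\ge n/K$.

The row weights cannot be omitted. If only the columns are normalized, the variances are $1/(rd_j)$. Choose the $K$ largest $h_j^2$ in each layer and consider the newest rows. This gives

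$$\kappa^2\ge\frac{c\,K\log(en/K)\log t}{r}.$$

By Corollary 4.1, a bounded expected RIP constant at stage $t$ then requires $r$ to be at least of order $K\log(en/K)\log t$.

## 6 Conclusion

We have determined, up to universal constants, the expected RIP constant of every matrix with independent centered Gaussian entries on every coordinate sparsity model. At a fixed isometry level, Gaussian designs are optimal up to constants among all matrices in two cases: nested patterns with isometry on differences of model signals, and arbitrary patterns with block length at least $\log N$. In general, the optimum over all matrices is determined only within a factor of order $\log N$. Sharp numerical constants and sparsity in other bases remain outside the present analysis.

## Endnote

ᵃ We rely on [3] for recovery. The convergence theorem of [1] assumes the RIP at an order equal to the size of the current nested set. For the outermost set, this requires $M\ge N$.

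## Appendix 1

*Proof of Lemma 4.1.* It suffices to treat finite $\mathcal T$. The general case follows by monotone convergence along a countable dense subset.

*Increments of the bilinear form.* Let $Z=\langle y,\Phi x\rangle$, and mark by a tilde the quantities belonging to a second triple. Then

$$\mathbb E(Z-\tilde Z)^2=\sum_i\zeta_i(y_ix-\tilde y_i\tilde x)^2 .$$

Fix $i$ and suppose, by symmetry, that $|\tilde y_i|\le|y_i|$. Since $\zeta_i$ is a seminorm,

$$\begin{aligned}\zeta_i(y_ix-\tilde y_i\tilde x)&\le|y_i-\tilde y_i|\,\zeta_i(x)+|\tilde y_i|\,\zeta_i(x-\tilde x)\\&\le|y_i\zeta_i(x)-\tilde y_i\zeta_i(\tilde x)|+2|\tilde y_i|\,\zeta_i(x-\tilde x).\end{aligned}$$

Write $\eta_j=\eta_j(y)$ and $\tilde\eta_j=\eta_j(\tilde y)$. We have $\sum_ip_{ij}\min(y_i^2,\tilde y_i^2)\le\min(\eta_j^2,\tilde\eta_j^2)$. Squaring and summing over $i$ therefore gives

$$\mathbb E(Z-\tilde Z)^2\le2\sum_i\big(y_i\zeta_i(x)-\tilde y_i\zeta_i(\tilde x)\big)^2+8\sum_j\min(\eta_j^2,\tilde\eta_j^2)(x_j-\tilde x_j)^2.\tag{12}$$

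*A process for one column.* Let $W$ be a two-sided standard Brownian motion. For $a\in\mathbb R$ and $\eta>0$, put

$$F(a,\eta)=\eta^2\,W\big(a|a|/\eta^2\big),\qquad F(a,0)=0 .$$

The variance of $F(a,\eta)$ is $a^2\eta^2$. Its covariance with $F(\tilde a,\tilde\eta)$ is $\min(a^2\tilde\eta^2,\tilde a^2\eta^2)$ if $a\tilde a>0$, and zero otherwise. We claim that

$$D^2:=\mathbb E\big(F(a,\eta)-F(\tilde a,\tilde\eta)\big)^2\ge\tfrac12\min(\eta^2,\tilde\eta^2)(a-\tilde a)^2.\tag{13}$$

If $a\tilde a\le0$, then $D^2=a^2\eta^2+\tilde a^2\tilde\eta^2$, and (13) follows. Otherwise we may assume that $a\ge\tilde a>0$. There are two cases.

- If $\eta\le\tilde\eta$, then $D^2\ge a^2\eta^2+\tilde a^2\tilde\eta^2-2\tilde a^2\eta^2\ge\eta^2(a^2-\tilde a^2)\ge\eta^2(a-\tilde a)^2$.
- If $\eta\ge\tilde\eta$, the triangle inequality in $L^2$ gives $D\ge a\eta-\tilde a\tilde\eta\ge\tilde\eta(a-\tilde a)$.

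This proves (13).

*Comparison.* Let $F_1,\dots,F_N$ be independent copies of $F$, built from Brownian motions $W_j$ independent of $g$. Put

$$Y=\sqrt2\sum_ig_iy_i\zeta_i(x)+4\sum_jF_j\big(x_j,\eta_j(y)\big).$$

This is a centered Gaussian process on $\mathcal T$. By (12) and (13), its increments dominate those of $Z$. Hence $\mathbb E\sup Z\le\mathbb E\sup Y$ by (F1). The first sum in $Y$ gives the first term of (4).

*The Brownian sum.* Fix $\tau>0$ and let

$$\xi_j=\sup_{t\ge0}\big(W_j(t)-\tau t\big)+\sup_{t\ge0}\big(W_j(-t)-\tau t\big).$$

Then $W_j(t)\le\tau|t|+\xi_j$ for all real $t$. It follows that $F_j(a,\eta)\le\tau a^2+\eta^2\xi_j$ for all $a$ and $\eta$. Also $F_j(0,\eta)=0$. For every triple in $\mathcal T$, we thus have

$$\sum_jF_j\big(x_j,\eta_j(y)\big)\le\tau+\sum_{j\in S}\eta_j(y)^2\xi_j .$$

The $\xi_j$ are independent. By (F5), each $4\tau\xi_j$ is distributed as a sum of four independent squared standard Gaussians. Put

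$$U=\mathbb E\sup_{\mathcal T}\sum_{j\in S}\eta_j(y)^2h_j^2=\mathbb E\sup_{\mathcal T}\sum_iy_i^2w_i(S,h).$$

Splitting the supremum into four gives $\mathbb E\sup_{\mathcal T}\sum_jF_j\le\tau+U/\tau$. The infimum over $\tau>0$ is $2\sqrt U$, which yields the second term of (4). ∎

## Appendix 2

*Proof of Lemma 4.2.* For an $N\times N$ matrix $B$, put

$$\nu(B)=\max_{j\in S\in\mathcal M}\Big(\sum_{l\in S}B_{jl}^2\Big)^{1/2}.$$

This seminorm does not increase when entries are set to zero, and $\nu(\Delta)=\mathrm{coh}(\Phi)$. Let $\Phi_j$ denote column $j$ of $\Phi$.

*Making the columns independent.* Condition on $h$ and regard $V(g,h)$ as a maximum over $j$. Replacing $p_{ij}g_i^2$ by $\Phi_{ij}^2$ preserves the law of each term and makes the terms independent. By (F4),

$$\mu\le2\,\mathbb E\max_{j\in S\in\mathcal M}\Big(\sum_{l\in S}\sigma_{jl}^2h_l^2\Big)^{1/2},\qquad\sigma_{jl}=\Big(\sum_ip_{il}\Phi_{ij}^2\Big)^{1/2}.\tag{14}$$

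*Passing to inner products.* Condition on $\Phi$. Consider the Gaussian processes

$$\sum_lz_l\sigma_{jl}h_l\qquad\text{and}\qquad\sum_lz_l\langle\Phi_j,\Phi_l'\rangle,$$

indexed by the pairs $(j,z)$ with $z\ge0$, $\|z\|\le1$ and $\{j\}\cup\operatorname{supp}z\in\mathcal M$. For a second pair $(k,\tilde z)$, the reverse triangle inequality gives

$$(z_l\sigma_{jl}-\tilde z_l\sigma_{kl})^2\le\sum_ip_{il}\,(z_l\Phi_{ij}-\tilde z_l\Phi_{ik})^2 .$$

So the first process has the smaller increments. Its supremum is the maximum in (14) with $h$ replaced by its positive part. The negative part of $h$ has the same law. By (F1) and the triangle inequality,

$$\mu\le4\,\mathbb E\,\nu(B),\qquad B=\Phi^T\Phi'.\tag{15}$$

*Removing the independent copy.* By (5), $\mathbb E\,\nu(B+B^T)\le2\,\mathbb E\,\mathrm{coh}(\Phi)$. The diagonal part of $B$ therefore has expected seminorm at most $\mathbb E\,\mathrm{coh}(\Phi)$.

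For $J\subseteq[N]$, let $B^J$ retain only the entries of $B$ in $J\times J^c$. It is the conditional expectation of the same block of $B+B^T$, given $(\Phi_j)_{j\in J}$ and $(\Phi'_l)_{l\notin J}$. Hence $\mathbb E\,\nu(B^J)\le2\,\mathbb E\,\mathrm{coh}(\Phi)$.

The off-diagonal part of $B$ is four times the average of $B^J$ over all $J$. Consequently $\mathbb E\,\nu(B)\le9\,\mathbb E\,\mathrm{coh}(\Phi)$, and (15) completes the proof. ∎
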